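# Offline Action-Free Learning of Ex-BMDPs from Agents That Differ Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Videos of a controlled system usually show much that the controller cannot affect. In the Exogenous Block MDP (Ex-BMDP) model this background is correlated in time, and without action labels it cannot in general be separated from the controllable state. Recent work showed that separation is possible given videos of two agents whose policies differ at *every* latent state. We ask whether the agents need to differ more than *once*. The trace of one disagreement typically fades exponentially, so late frames reveal almost nothing about who produced them. Nevertheless, we show that one disagreement suffices when the latent transition matrices are well conditioned. For Markov agents, all $H$ encoders can be learned to error $\epsilon$ from $\tilde O(H\ln|\Phi|/\epsilon)$ trajectories under arbitrary exogenous noise, where $\Phi$ is the encoder class. This rate is optimal up to logarithmic factors. A second guarantee, quadratic in $H$, allows history-dependent agents and contains the earlier setting as a special case. Both rest on a conservation law: if two sequences of encoders each look like a noisy view of the other, their disagreement cannot grow over time.

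## 1 Introduction

Control from images is much easier with an encoder that keeps the controllable part of a scene and discards the rest. It would be useful to learn such an encoder from recorded video, which is plentiful but has no action labels. The Ex-BMDP model (Efroni et al., 2022) formalizes this problem. Misra et al. (2024) showed that it is intractable in general, because a moving background can look exactly like an agent.

Levine et al. (2025) found a way around this obstacle. If two agents act in the same environment, any difference between their videos must come from the controllable state. Their algorithm, CRAFT, predicts which agent produced each pair of frames and assembles encoders from these predictions. Its guarantee requires the policies to differ at every latent state of every timestep. As its authors note, this is a strong requirement. Competent agents often make the same choices.

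In this work, we consider the opposite extreme: the agents choose their first action differently and then follow the same policy. There are two reasons to expect that late states are then exponentially hard to learn. First, once the latent chain mixes, predicting the agent from late frames is no better than guessing. Second, one might train each encoder on labels from the previous one, but such recursions can multiply the error at every step. CRAFT was designed to avoid this effect.

We show that both obstacles can be overcome. Our method, **RELAY**, uses the disagreement to fix one encoder, and carries it through time by testing candidate encoders against each other. We prove three results.

1. A rank condition on the latent transitions can replace policy diversity at all but one timestep. The resulting bound is polynomial, allows history-dependent policies, and improves CRAFT's bound under CRAFT's own assumptions (Theorem 3.1).
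2. For Markov agents with invertible transition matrices, a multiscale version needs only $\tilde O(H\ln|\Phi|/\epsilon)$ trajectories (Theorem 3.2).
3. That rate is optimal up to logarithmic factors (Theorem 3.3).

## 2 Background

### 2.1 General Notation

Let $[N]=\{1,\dots,N\}$. We write $|v|$ for the Euclidean norm, $\mathbf e_u$ for a standard basis vector, and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector. For a matrix, $\|M\|$ is the operator norm and $s_{\min}(M)=\min_{|v|=1}|Mv|$. The joint probability matrix of $X$ and $Y$ is $P_{XY}$, and $I(X;Y\mid W)$ is conditional mutual information. Hats denote empirical quantities. The notation $\tilde O$ hides factors polylogarithmic in $H$ and in the displayed bound.

### 2.2 Ex-BMDP Framework

At time $h\in[H]$ there is a controllable state $s_h$ in a finite set $\mathcal S_h$, and an exogenous state $e_h$. The exogenous state is a Markov chain that actions do not affect. Observations $x_h\sim\mathcal Q_h(s_h,e_h)$ are drawn independently given the states, and $x_h$ determines $(s_h,e_h)$. Write $s_h=\phi_h^*(x_h)$. The controllable dynamics and initial state may be random.

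We add a time $0$ with one state, one observation and one constant encoder. If episodes have a fixed start state, it plays this role.

The learner has finite classes $\Phi_h$ of maps from observations to $[N]$, with $\phi_h^*\in\Phi_h$ up to naming of states. Put $|\Phi|=\max_h|\Phi_h|$. Encoders $\phi_{1:H}$ are **$\epsilon$-accurate** if there are injections $\iota_h:\mathcal S_h\to[N]$ with
$$\Pr(\phi_h(x_h)\ne\iota_h(s)\mid s_h=s)\le\epsilon\qquad\text{for all }h\text{ and }s\in\mathcal S_h.$$
Inside probabilities, $\phi_h$ stands for the random variable $\phi_h(x_h)$.

### 2.3 Action-Free, Offline Setting

The data are $n$ observation trajectories, each labelled $Z=1$ (agent A) or $Z=0$ (agent B). As in Levine et al. (2025, Eq. 1), the agents ignore the noise. Formally, the exogenous paths are i.i.d. across trajectories and independent of all labels and controllable paths. Policies may depend on the controllable history and may change between episodes.

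### 2.4 Technical Assumptions: Coverage and Links

The following quantities concern the realized controllable paths. Let $(Z,S_0,\dots,S_H)$ describe a uniformly chosen trajectory in the data. Define
$$\mu=\min_{h,s}\hat P(S_h=s),\qquad c_{t,h}=\hat{\mathbb E}[Z\mid S_t,S_h].$$
A *feature map* is a 1-Lipschitz map $k$ from $[0,1]$ to the unit ball of a Euclidean space. The **strength of the link** from time $t$ to time $h$ is
$$\sigma_{t\to h}=\inf_{g:\ \|g(S_h)\|=1}\ \sup_k\ \big\|\hat{\mathbb E}[\,k(c_{t,h})\,g(S_h)\mid S_t]\big\|\ \in[0,1].\tag{1}$$
Give this link length $1/\sigma_{t\to h}$, and let $D$ be the largest shortest-path distance from time $0$ to a time in $[H]$. Paths may skip timesteps or run backward.

A strong link can come from either the dynamics or the policies.

**Proposition 2.1.**

(a) *Rank.* $\sigma_{t\to h}\ge s_{\min}(\hat P_{S_tS_h})$, whether or not the agents differ.

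(b) *Diversity.* Suppose that, for each state at time $t$, the states seen with it at time $h$ have conditional frequency at least $p$, and their values of $c_{t,h}$ are pairwise at least $\xi\in(0,1]$ apart. Then $\sigma_{t\to h}\ge\xi\sqrt p/4$.

(c) *CRAFT's assumptions.* Suppose every possible transition has frequency at least $\nu$ and has $c_{h-1,h}\in[\eta,1-\eta]$. Suppose also that the log-odds $\ln\frac{c}{1-c}$ of distinct transitions out of one state differ by at least $\alpha\in(0,1]$. Then $D\le 8H/(\eta\alpha\sqrt\nu)$.

Thus one link of type (b) out of time $0$, followed by links of type (a), gives $D=O(H)$ when the parameters are constant.

## 3 Method

### 3.1 Intuition: The Binary Case

Our **running example** has states $\pm1$, and the action selects the next state. Agent A picks $s_1=1$ with probability $3/4$, and agent B with probability $1/4$. Afterwards both keep the current state with probability $3/4$. Pooling equal amounts of data makes every $s_h$ uniform.

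Suppose we have an encoder $u_h$ that equals $-s_h$ on an exogenous event of probability $\epsilon$, and $s_h$ otherwise. A natural next step is to choose $u_{h+1}$ to agree with $u_h$ as often as possible. The true state has correlation $(1-2\epsilon)/2$ with $u_h$. So does an encoder that repeats the old mistakes and makes new ones on a further event of probability $\epsilon$. The error can therefore double at every step, as in the DRAFT example of Levine et al. (2025).

We use a different property of the true state. Given $s_h$, any function of $x_h$ is independent of the true states at other times. Let $u_h\in\{\pm1\}$ be balanced encoders, and put $m_h=\mathbb E[s_hu_h]$. The property gives
$$\mathbb E[u_hs_{h+1}]=m_h/2,\qquad \mathbb E[s_hu_{h+1}]=m_{h+1}/2.$$
Now require that $u$ have the same property, against every rival encoder. The true encoder is one of the rivals. With $\varrho=\mathbb E[u_hu_{h+1}]$, this gives
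$$\mathbb E[u_hs_{h+1}]=\varrho\, m_{h+1},\qquad \mathbb E[s_hu_{h+1}]=\varrho\, m_h.$$
Hence $m_h^2=2\varrho m_hm_{h+1}=m_{h+1}^2$. Up to relabelling, accuracy is exactly conserved.

### 3.2 RELAY: High-Level Description of Method

RELAY keeps the sequences $\phi_{1:H}$ that satisfy, for all ordered pairs $t\ne h$ in $\{0,\dots,H\}$ and all rivals $\psi_t\in\Phi_t$, $\psi_h\in\Phi_h$,
$$\hat I(\psi_h;\phi_t\mid\phi_h)\le\tau,\tag{T1}$$
$$\hat I(\psi_t,\psi_h;Z\mid\phi_t,\phi_h)\le\tau.\tag{T2}$$
Test (T1) is the property used above. Test (T2) says that no rival knows more about the agent. Among the surviving sequences, RELAY returns one that uses the fewest labels.

With finite data, the square root of the error grows additively along links, which costs $H^2$ trajectories. To reach $H$, sampling errors at different times must be allowed to cancel. For $[N]$-valued variables, the *log-det distance* is
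$$d(X,Y)=-\ln\frac{|\det P_{XY}|}{\sqrt{\prod_uP(X=u)P(Y=u)}}.$$
For encoder sequences $\phi,\psi$ on a window $[a,b]$, put $\hat d_h=\hat d(\phi_h,\psi_h)$ and
$$\Delta_{a,b}(\phi,\psi)=\sum_{h=a}^{b-1}\big[\hat d(\phi_h,\psi_{h+1})-\hat d(\psi_h,\phi_{h+1})\big]-\hat d_b+\hat d_a.\tag{2}$$
The distance $d$ is additive along Markov chains, so the population value of (2) is zero when $\phi=\phi^*$ and the terms are finite. The sum in (2) changes sign when the two sequences are exchanged, so
$$\Delta_{a,b}(\phi,\psi)+\Delta_{a,b}(\psi,\phi)=2(\hat d_a-\hat d_b).\tag{3}$$
Two sequences that both have small $|\Delta|$ against each other cannot drift apart.

A union bound over all $|\Phi|^H$ rivals would lose what this test gains. **Multiscale RELAY** therefore tests windows of lengths $2,4,8,\dots$ on fresh batches, using only rivals that survived the shorter windows. On a shorter window, such a rival is nearly determined by its first encoder. Appendix A states both algorithms.

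### 3.3 Guarantees

Throughout, $\epsilon,\delta\in(0,1)$. Proofs are in Appendix B.

**Theorem 3.1.** Condition on the labels and controllable paths, and let
$$\tau=\frac{2N^4\ln(n+1)+\ln\big(4(H+1)^2|\Phi|^2/\delta\big)}{n}.\tag{4}$$
If $102D^2\tau/\mu\le\epsilon$, then RELAY is $\epsilon$-accurate with probability at least $1-\delta$. It therefore suffices to have
$$n=\tilde O\left(\frac{D^2\,(N^4+\ln(|\Phi|/\delta))}{\mu\,\epsilon}\right).$$

RELAY does not need to know $D$, $\mu$, or where the agents differ.

Under CRAFT's assumptions, Proposition 2.1(c) turns this bound into
$$\tilde O\left(\frac{H^2(N^4+\ln(|\Phi|/\delta))}{\eta^2\alpha^2\nu\mu\epsilon}\right).$$
For comparison, Theorem 3.1 of Levine et al. (2025) asks for
$$\tilde O\left(\frac{H^2(N^2+\ln(|\Phi|/\delta))}{\eta^2\alpha^4\nu}\max\Big\{\frac1{\nu^2},\frac1{\epsilon^2\mu^2}\Big\}\right)$$
occurrences of *each transition*. If the rarest transition has frequency $\nu$, that means $1/\nu$ times as many trajectories. Our coefficient of $\ln|\Phi|$ is then smaller by a factor of at least $1/(\alpha^2\nu\mu\epsilon)$, up to logarithms. The $N^4$ term is also smaller when $N=\max_h|\mathcal S_h|$, since then $N^2\nu\mu\le1$.

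Our main result gives the optimal dependence on the horizon.

**Theorem 3.2.** Let $H\ge2$ and $|\mathcal S_h|=N$ for all $h\in[H]$. Suppose each agent independently supplies $n/2$ i.i.d. trajectories, and that agent A's controllable path is a Markov chain. Suppose that, for a known $\gamma\in(0,1]$ and a known time $h_0$:

1. $s_{\min}(P^A_{S_hS_{h+1}})\ge\gamma$ for every $h\in[H-1]$;
2. the $N$ numbers $\dfrac{P^A(S_{h_0}=s)}{P^A(S_{h_0}=s)+P^B(S_{h_0}=s)}$ are pairwise at least $\gamma$ apart.

There is an absolute constant $c$ such that Multiscale RELAY is $\epsilon$-accurate with probability at least $1-\delta$ whenever
$$n\ \ge\ (2/\gamma)^c\,\frac{H\ln^3H}{\epsilon}\,\ln\frac{H|\Phi|}{\epsilon\delta}.$$

With $h_0=1$, the two policies need to differ only at the start state. Only one frame of each of agent B's videos is used.

**Theorem 3.3.** Let $\epsilon\le1/8$, let $r\ge2\log_2(20H)$ be an integer, and suppose $w=\lceil\log_2(10Hr)\rceil\le H-1$. There is a family of Ex-BMDPs with the dynamics and policies of the running example, and common realizable classes with $|\Phi|\le2^{r+1}$, with the following property. Every learner given
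$$n\le\frac{r\lfloor (H-1)/w\rfloor}{48\epsilon}$$
trajectories fails to be $\epsilon$-accurate, with probability at least $2/5$, on some member of the family.

## 4 A Worked Example

The running example is the latent process of the toy environment in Levine et al. (2025), with the disagreement confined to the first step. Here $\mathbb E^A[s_h]=2^{-h}=-\mathbb E^B[s_h]$. The two agents' laws for the entire suffix $x_{h:H}$ are therefore at total variation distance $2^{-h}$. Moreover, given any earlier frame, that suffix carries no further information about the agent. An objective that fits $\phi_h$ by predicting the agent has only an exponentially small signal.

However, the example satisfies Theorem 3.2 with $\gamma=1/8$ and $h_0=1$. Table 1 summarizes the resulting bounds.

**Table 1.** Trajectories needed, with $N$, coverage and conditioning held constant.

| Result | Agents differ at | Policies | Bound |
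|---|---|---|---|
| Levine et al. (2025) | every state | history-dependent | $\tilde O(H^2\ln\lvert\Phi\rvert/\epsilon^2)$ |
| Theorem 3.1 | one state, given full rank | history-dependent | $\tilde O(H^2\ln\lvert\Phi\rvert/\epsilon)$ |
| Theorems 3.2 and 3.3 | one state, given invertibility | Markov | $\tilde\Theta(H\ln\lvert\Phi\rvert/\epsilon)$ |

Some condition on the transitions is needed. Suppose both agents choose $s_{t+1}$ uniformly at one time $t$. Let the noise be an independent copy $s'_{t+1:H}$ of the remaining path. For $h>t$, the observations $(s_h,s_h')$ and $(s_h',s_h)$ then give identical data distributions, so no sample size identifies the state.

## 5 Related Works

**Action-free learning from several agents.** The setting is due to Levine et al. (2025), and theirs is the only earlier finite-sample guarantee for it that we found in the literature. Rudolph et al. (2026) develop agent prediction into a practical objective, with a population-level guarantee under a multi-step diversity condition. Schur (2026) identifies latent actions when demonstrators are diverse at each state. In these works, a state or action is recovered because the agents' behavior around it differs. Our results recover states long after such differences have faded.

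**Learning in Ex-BMDPs.** Other guarantees use action labels (Efroni et al., 2022; Lamb et al., 2023) or simulator resets (Mhammedi et al., 2024). Choosing the smallest sufficient representation follows Lamb et al. (2023). Dietterich et al. (2018) use conditional mutual information to detect exogenous variables when actions are observed.

**Techniques.** Nonsingularity is a standard assumption for learning hidden Markov models (Mossel and Roch, 2006; Hsu et al., 2012). Those methods need observations that are independent given the small hidden state, which exogenous noise violates. Condition (1) resembles completeness in instrumental variable models (Newey and Powell, 2003). The log-det distance and its additivity come from phylogenetics (Lake, 1994; Steel, 1994), and Xu et al. (2019) use a related loss for noisy labels. Lemma B.4 adapts the classical residual bound for eigenvalues of symmetric matrices. Lemma B.9 combines chaining (Dudley, 1967) with a forward–backward martingale decomposition in the spirit of Lyons and Zheng (1988).

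## 6 Discussion and Limitations

Policy diversity is needed to say which part of a video is the agent. Our results show that, with well-conditioned transitions, this need only be said once.

The results are statistical, and we report no experiments. If RELAY tests only consecutive pairs and pairs containing time $0$, dynamic programming implements it in time polynomial in $n,H,N$ and $|\Phi|$. Theorem 3.1 then holds, with the same proof, for paths using those links. Multiscale RELAY uses exhaustive search. We do not have an oracle-efficient version of either.

We have not optimized the power of $1/\gamma$ in Theorem 3.2. For history-dependent agents that differ once, our bounds leave a gap between $H$ and $H^2$. The condition $D<\infty$ is sufficient, and we do not claim that it is necessary. Finally, we keep the assumptions that both agents face the same noise process and ignore it.

## A Algorithms

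Either algorithm returns arbitrary encoders if no candidate survives.

**Algorithm 1 (RELAY).** Set $\tau$ by (4). Among the sequences passing every instance of (T1) and (T2), return one that minimizes the sum over $h$ of the number of labels that $\phi_h$ takes on the data.

**Algorithm 2 (Multiscale RELAY).** A *segment* is a sequence $\phi_{a:b}$ with $1\le a<b\le H$ and $\phi_h\in\Phi_h$.

1. Let $L=\lceil\log_2H\rceil$. Split agent A's data into batches $0,\dots,L$ of size $m=\lfloor n/(2L+2)\rfloor$. For sufficiently large absolute constants $c_0,c_1$, set
$$\tau=c_0\frac{N^4\ln(m+1)+\ln(H|\Phi|/\delta)}{m},\qquad\Gamma=(2/\gamma)^{c_1},\qquad\theta_\ell=\Gamma^2L^22^\ell\tau.$$
2. Call a segment *0-consistent* if, on batch $0$, each consecutive pair has $s_{\min}(\hat P_{\phi_h\phi_{h+1}})\ge\gamma/2$ and passes (T1) in both directions against all rivals.
3. For $\ell=1,\dots,L$, call a segment $\phi$ *$\ell$-consistent* if it is $(\ell-1)$-consistent and passes the following tests on batch $\ell$. For every window $[a,b]$ in its domain with $1\le b-a\le2^\ell$, and every $(\ell-1)$-consistent $\psi_{a:b}$ with $R:=\max_{a\le h\le b}\hat d(\phi_h,\psi_h)\le1$, all terms of (2) are finite and
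$$|\Delta_{a,b}(\phi,\psi)|\le R/2+\theta_\ell.\tag{5}$$
4. Run Algorithm 1 on both agents' frames at the single time $h_0$, with confidence parameter $\delta/4$. Call its output $\phi^\circ$.
5. Return an $L$-consistent $\phi_{1:H}$ that minimizes, over relabellings, the disagreement between $\phi_{h_0}$ and $\phi^\circ$ on batch $0$.

By definition, a subsegment of an $\ell$-consistent segment is $j$-consistent for every $j\le\ell$.

## B Proofs

### B.1 Preliminary Note

Condition on all labels and controllable paths. By Section 2.3, the trajectories are then independent. The law of $x_h$ depends only on $s_h$, and the law of $(x_t,x_h)$ depends only on $(s_t,s_h)$. The proof of Theorem 3.1 uses nothing else about the noise.

*Proof of Proposition 2.1.* (a) Take $k\equiv1$. In orthonormal bases, the map $g\mapsto\hat{\mathbb E}[g\mid S_t]$ has matrix $\hat P(s,s')/\sqrt{\hat P(s)\hat P(s')}$. This is $\hat P_{S_tS_h}$ multiplied on each side by a diagonal matrix with entries at least $1$.

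(b) Take
$$k_j(c)=2^{-1/2}\big(\xi/2-|c-j\xi/2|\big)_+,\qquad j=0,\dots,\lceil2/\xi\rceil.$$
Between consecutive grid points, exactly two coordinates are nonzero. Their slopes are $\pm2^{-1/2}$ and their sum is $2^{-3/2}\xi$. So $k$ is a feature map with $|k|\ge\xi/4$, and $k(c)\perp k(c')$ whenever $|c-c'|\ge\xi$. The squared norm in (1) therefore equals
$$\sum_{s,s'}\hat P(s)\hat P(s'\mid s)^2g(s')^2\,|k(c_{t,h}(s,s'))|^2\ \ge\ p\,\xi^2/16.$$

(c) The logistic function has derivative at least $\eta/2$ wherever its value lies in $[\eta,1-\eta]$. Apply (b) to consecutive times with $\xi=\eta\alpha/2$ and $p=\nu$. ∎

### B.2 Concentration Lemmas

Both lemmas are standard.

**Lemma B.1.** Fix pairs $(W^i,V^i)$ for $i\in[n]$, and draw $Y^i\sim q(\cdot\mid W^i)$ independently. If $(Y,W,V)$ has at most $J$ possible values, then
$$\Pr\big(\hat I(Y;V\mid W)>\tau\big)\le(n+1)^Je^{-n\tau}.$$

*Proof.* Put
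$$G=\hat{\mathbb E}\ln\frac{\hat P(Y\mid W,V)}{q(Y\mid W)}=\hat I(Y;V\mid W)+\hat{\mathbb E}\ln\frac{\hat P(Y\mid W)}{q(Y\mid W)}\ \ge\ \hat I(Y;V\mid W).$$
Fix a table of counts. Each outcome with that table has $e^{-nG}$ times the probability it would have if the $Y^i$ were drawn from the table's own conditional frequencies. So the table has probability at most $e^{-nG}$. There are at most $(n+1)^J$ tables. ∎

**Lemma B.2.** Suppose $I(X;Y\mid W)\le\tau$, and let $Q=P_WP_{X|W}P_{Y|W}$. If $|F(X,Y,W)|\le B$, $\mathbb E_QF=0$ and $\mathbb E_QF^2\le v$, then $|\mathbb E_PF|\le\sqrt{2v\tau}+B\tau/3$.

*Proof.* We have $\mathrm{KL}(P\|Q)\le\tau$. The variational formula for relative entropy and Bernstein's moment bound (Boucheron et al., 2013, Chapters 2 and 4) give, for $0<\beta<3/B$,
$$\pm\beta\,\mathbb E_PF\le\tau+\ln\mathbb E_Qe^{\pm\beta F}\le\tau+\frac{\beta^2v}{2(1-\beta B/3)}.$$
Divide by $\beta$ and optimize. ∎

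### B.3 Main Proof of Theorem 3.1

For finite random variables $S$ and $U$, define
$$\lambda(S\mid U)=\max_{\|f(S)\|=1}\big\|f(S)-\mathbb E[f(S)\mid U]\big\|^2.$$
This is the largest eigenvalue of the positive semidefinite operator $\Lambda f=f-\mathbb E[\mathbb E[f\mid U]\mid S]$ on functions of $S$.

**Lemma B.3.** If $\lambda=\lambda(S\mid U)<1/2$, there are disjoint nonempty sets $A_s$ of values of $U$ with $P(U\notin A_s\mid S=s)\le2\lambda$.

*Proof.* Let $p_s=P(S=s\mid U)$, and let $A_s$ be the set of values of $U$ where $p_s>1/2$. These sets are disjoint. Applying the definition of $\lambda$ to the indicator of $s$ gives
$$P(S=s,\,U\notin A_s)=\mathbb E[p_s1_{p_s\le1/2}]\le2\,\mathbb E[p_s(1-p_s)]\le2\lambda P(S=s).$$
In particular, $A_s$ is nonempty. ∎

The next lemma is the approximate conservation law. It applies to arbitrary finite random variables.

**Lemma B.4.** Let $Z\in\{0,1\}$, and let every value of $S$ and of $S'$ have probability at least $\mu$. Let $\sigma>0$ be the strength (1) of the link from $S$ to $S'$. Suppose each of
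$$I(U';S\mid S'),\quad I(U;S'\mid S),\quad I(S';U\mid U'),\quad I(S;U'\mid U),$$
$$I(U,U';Z\mid S,S'),\quad I(S,S';Z\mid U,U')$$
is at most $\tau$. Then
$$\sqrt{\lambda(S'\mid U')}\le\sqrt{\lambda(S\mid U)}+\frac5\sigma\sqrt{\frac\tau\mu}.$$

*Proof.* Write $\lambda=\lambda(S\mid U)$, $\lambda'=\lambda(S'\mid U')$ and $\kappa=\sqrt{\tau/\mu}$. Let $\Lambda,\Lambda'$ be the corresponding operators, and let $g(S')$ be a unit eigenfunction of $\Lambda'$ with eigenvalue $\lambda'$.

Fix a feature map $k$, and put
$$K=k(\mathbb E[Z\mid S,S']),\qquad\tilde K=k(\mathbb E[Z\mid U,U']).$$
By Pinsker's inequality, each of these two conditional means is within $\sqrt{\tau/2}$ of $\mathbb E[Z\mid S,S',U,U']$ in norm. Hence $\|K-\tilde K\|\le\sqrt{2\tau}$.

Let $b=\|\mathbb E[Kg\mid S]\|$, and consider only maps $k$ with $b>0$. Define the vector-valued function $f=\mathbb E[Kg\mid S]/b$, and set
$$\tilde f=\mathbb E[f\mid U],\qquad\tilde g=\mathbb E[g\mid U'],\qquad r=f-\tilde f,\qquad r'=g-\tilde g.$$
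Since $\|f\|=\|g\|=1$, the functions $f,\tilde f,g,\tilde g$ are all bounded by $\mu^{-1/2}$. With $\Lambda$ acting coordinatewise,
$$\|r\|^2=\mathbb E\langle\Lambda f,f\rangle\le\lambda,\qquad\|r'\|^2=\lambda',\qquad\mathbb E[r\mid S]=\Lambda f,\qquad\mathbb E[r'\mid S']=\lambda'g.$$

Pair the first four information bounds, in order, with the functions
$$F_1=\langle f,K\rangle\,(r'-\mathbb E[r'\mid S']),\qquad F_2=\langle r-\mathbb E[r\mid S],K\rangle\, g,$$
$$F_3=\langle\tilde f,\tilde K\rangle\, r',\qquad F_4=\langle r,\tilde K\rangle\,\tilde g.$$
Each $F_i$ is bounded by $2/\mu$ and has mean zero under the corresponding law $Q$ of Lemma B.2. For $F_3$ and $F_4$, this uses $\mathbb E[r'\mid U']=0$ and $\mathbb E[r\mid U]=0$. Each $Q$ preserves the law of the residual factor. So the second moments are at most $\lambda'/\mu$ for $F_1,F_3$, and at most $\lambda/\mu$ for $F_2,F_4$. Lemma B.2 gives
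$$\sum_{i=1}^4|\mathbb EF_i|\le2\sqrt2\,\kappa(\sqrt\lambda+\sqrt{\lambda'})+\tfrac83\kappa^2.$$

Now take expectations in the identity
$$\langle f,K\rangle r'-\langle r,K\rangle g=\langle\tilde f,K\rangle r'-\langle r,K\rangle\tilde g.$$
The left side has mean $b\lambda'-b\,\mathbb E\langle\Lambda f,f\rangle+\mathbb EF_1-\mathbb EF_2$. By Cauchy–Schwarz, the mean of the right side is within $\sqrt2\,\kappa(\sqrt\lambda+\sqrt{\lambda'})$ of $\mathbb EF_3-\mathbb EF_4$. Therefore
$$b(\lambda'-\lambda)\le3\sqrt2\,\kappa(\sqrt\lambda+\sqrt{\lambda'})+\tfrac83\kappa^2.$$

If $\sqrt\lambda+\sqrt{\lambda'}\le5\kappa$, the lemma holds because $\sigma\le1$. Otherwise, dividing by this sum gives
$$b(\sqrt{\lambda'}-\sqrt\lambda)\le(3\sqrt2+8/15)\kappa\le5\kappa.$$
The supremum of $b$ over $k$ is at least $\sigma$. ∎

*Proof of Theorem 3.1.* There are at most $2(H+1)^2|\Phi|^2$ tests. By Section B.1 and Lemma B.1 with $J=2N^4$, the true sequence passes all of them with probability at least $1-\delta/2$. Assume that it does.

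Let $\phi$ be any surviving sequence. Each of $\phi$ and $\phi^*$ passes the tests with the other as rival. So Lemma B.4 applies on every link of positive strength, under the empirical distribution. At time $0$ we have $\lambda=0$. Summing along a shortest path gives
$$\hat\lambda(S_h\mid\phi_h)\le25D^2\tau/\mu<1/2\qquad\text{for all }h.$$

By Lemma B.3, $\phi_h$ takes at least $|\mathcal S_h|$ labels on the data. The true sequence takes exactly that many at every time, so the output does too. For the output, the sets $A_s$ are thus singletons $\{\iota_h(s)\}$. Its empirical error in each state is at most $50D^2\tau/\mu$.

It remains to pass to fresh observations. Fix $h$, a state $s$, a label $u$ and an encoder $\psi\in\Phi_h$. Let $p=\Pr(\psi\ne u\mid s_h=s)$, and let $\hat p$ be its empirical value, which averages at least $\mu n$ independent indicators. By the lower-tail Chernoff bound, $\hat p\ge p-\sqrt{2p\tau/\mu}$ except with probability $e^{-n\tau}$. This implies $p\le2\hat p+2\tau/\mu$.

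A union bound over the at most $HN^2|\Phi|$ choices costs at most $\delta/2$. Since $D\ge1$, the output's error in every state is at most $102D^2\tau/\mu$. ∎

### B.4 Main Proof of Theorem 3.2

In this section $P$ is agent A's law, and $\tau$ is as in Algorithm 2. We write $X\lesssim Y$ if $X\le(2/\gamma)^{O(1)}Y$. The implied factor never depends on $H$, $\ell$ or $\Gamma$. A quantity is *small* if it is below a sufficiently high fixed power of $\gamma/2$. For $c$ large enough, the assumed sample size makes $\theta_L/\epsilon$ small, and hence also $\tau$.

Every row and column of $P_{S_hS_{h+1}}$ has norm at least $\gamma$. So each state has probability at least $\gamma$, and $N\le1/\gamma$. The forward and backward transition matrices have inverses of norm at most $1/\gamma$.

Let $\mathcal G$ be the event on which both of the following hold.

- The true sequence passes (T1) on batch $0$.
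- In every batch, every event $E$ determined by the values of two encoders, at any two times, satisfies $|\hat P(E)-P(E)|\le\sqrt{2P(E)\tau}+\tau$.

There are at most $(L+1)H^2|\Phi|^22^{N^2}$ inequalities of the second kind. Bernstein's inequality and Lemma B.1 give $\Pr(\mathcal G)\ge1-\delta/4$.

**All bounds below are asserted on $\mathcal G$.** There, the joint matrix of any two encoders satisfies $\|\hat P-P\|\lesssim\sqrt\tau$. Hence $\phi^*$ is 0-consistent. Also, each label of each encoder in a 0-consistent segment has probability at least $\gamma/4$, both under $P$ and in every batch.

For encoders at the same time, define $\rho(\phi_h,\psi_h)=\min_\pi P(\phi_h\ne\pi(\psi_h))$, where $\pi$ ranges over permutations of $[N]$. This is a pseudometric. We abbreviate it to $\rho_h$.

**Lemma B.5.** Let $\phi,\psi$ be 0-consistent on the same window. In every batch,
$$\rho_h+\tau\ \lesssim\ \min(\hat d_h,1)+\tau\ \lesssim\ \rho_h+\tau.\tag{6}$$
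Moreover, for adjacent times $h,h'$ in the window,
$$\rho_{h'}\lesssim\rho_h+\tau.\tag{7}$$

*Proof.* Let $1=a_1\ge\dots\ge a_N$ be the singular values of the matrix $\hat P_{\phi_h\psi_h}(u,v)/\sqrt{\hat P(u)\hat P(v)}$. Then $\hat d_h=-\sum_i\ln a_i$, and $\hat\lambda:=\hat\lambda(\phi_h\mid\psi_h)=1-a_N^2$. Considering separately the cases $\hat\lambda\le1/2$ and $\hat\lambda>1/2$ gives
$$\hat\lambda/2\le\min(\hat d_h,1)\le2N\hat\lambda.$$
Lemma B.3 gives $\hat\rho_h\le2\hat\lambda$. Predicting $f(\phi_h)$ by $f(\pi(\psi_h))$ gives $\hat\lambda\le16\hat\rho_h/\gamma$. On $\mathcal G$, the quantities $\hat\rho_h+\tau$ and $\rho_h+\tau$ are within a constant factor. This proves (6), and the same comparison for $\hat\lambda+\tau$.

For (7), apply Lemma B.4 on batch $0$ with $(S,S')=(\phi_h,\phi_{h'})$, $(U,U')=(\psi_h,\psi_{h'})$ and constant $Z$. By the proof of Proposition 2.1(a), this link has strength at least $\gamma/2$. ∎

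Iterating (7) would lose a factor at every step. The window tests prevent this.

**Lemma B.6.** Let $\ell\ge1$, and let $\phi,\psi$ be $\ell$-consistent on $[a,b]$, with $b-a\le2^\ell$. Then $\rho_h\lesssim\rho_t+\theta_\ell$ for all $t,h\in[a,b]$.

*Proof.* We may assume that $\rho_t+\theta_\ell$ is small, since $\rho_h\le1$. Work on batch $\ell$. By (6), $\hat d_t\lesssim\rho_t+\tau$ and $\hat d_t\le1$.

For $h\ge t$, let $R_h=\max_{t\le j\le h}\hat d_j$. We show by induction that $R_h\le1$. Suppose it holds at $h$. For each $j\in(t,h]$, both segments pass (5) against each other on $[t,j]$. By (3), $\hat d_j\le\hat d_t+R_h/2+\theta_\ell$. Taking the maximum over $j$ gives
$$R_h\le2\hat d_t+2\theta_\ell.\tag{8}$$
If $h<b$, then (6), (7) and (8) give $\min(\hat d_{h+1},1)\lesssim\rho_t+\theta_\ell$, with a factor that does not depend on $h$. So $\hat d_{h+1}<1$, and the induction continues.

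Thus (8) holds for every $h\ge t$, and (6) gives the claim. The case $h<t$ is symmetric. ∎

We must now show that the true sequence survives. Call $\psi\in\Phi_h$ *regular* if $s_{\min}(P_{\psi S_h})\ge\gamma/12$. This property does not depend on the data, and $\phi_h^*$ has it. If $\psi$ belongs to a 0-consistent segment and $\hat d(\psi,S_h)\le1$ in some batch, then $s_{\min}(\hat P_{\psi S_h})\ge\gamma/(4e)$, so $\psi$ is regular.

Let $T_h$ be the row-stochastic transition matrix from $S_h$ to $S_{h+1}$. For regular $\psi\in\Phi_h$, define
$$\zeta_h=\mathbf e_{S_{h+1}}-T_h^\top\mathbf e_{S_h},\qquad v_h(\psi)=T_h^{-1}P_{\psi S_h}^{-1}\,\mathbf e_{\psi(x_h)},\qquad M_h(\psi)=\hat{\mathbb E}\langle\zeta_h,v_h(\psi)\rangle.$$

**Lemma B.7.** In each batch and for regular $\psi$, the quantity $F_h(\psi)=\hat d(\psi,S_{h+1})-\hat d(\psi,S_h)$ is finite, and
$$\big|F_h(\psi)-F_h(\phi_h^*)+M_h(\psi)-M_h(\phi_h^*)\big|\lesssim\tau.$$

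*Proof.* Put
$$Y=\hat P_{\psi S_{h+1}}-\hat P_{\psi S_h}T_h=\hat{\mathbb E}[\mathbf e_\psi\zeta_h^\top].$$
Its population value is zero, because $x_h$ and $S_{h+1}$ are independent given $S_h$. So $\|Y\|\lesssim\sqrt\tau$.

Let $X=\hat P_{\psi S_h}^{-1}YT_h^{-1}$. Then $\|X\|\lesssim\sqrt\tau$ and $\hat P_{\psi S_{h+1}}=\hat P_{\psi S_h}(I+X)T_h$. The marginal probabilities of $\psi$ cancel in $F_h(\psi)$. Hence
$$F_h(\psi)=C_h-\ln\det(I+X),$$
where $C_h$ does not depend on $\psi$.

Since $\|X\|\le1/2$, we have $|\ln\det(I+X)-\operatorname{tr}X|\le N\|X\|^2\lesssim\tau$. Replacing $\hat P_{\psi S_h}^{-1}$ by $P_{\psi S_h}^{-1}$ changes $\operatorname{tr}X$ by $\lesssim\tau$ and turns it into $M_h(\psi)$. Subtract the same expansion for $\phi_h^*$. ∎

**Lemma B.8.** Fix a batch, an interval $J\subseteq[H-1]$, and sequences $\psi,\psi'$ of regular encoders on $J$ that are independent of the batch. Put $\bar\rho=\max_{h\in J}\rho(\psi_h,\psi_h')$. Outside an event of probability $2e^{-m\tau}$,
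$$\Big|\sum_{h\in J}\big(M_h(\psi_h)-M_h(\psi_h')\big)\Big|\lesssim\sqrt{|J|\,\tau\,(\bar\rho+\tau)}.$$

*Proof.* Let $w_h=v_h(\psi_h)-v_h(\psi_h')$. Relabelling an encoder does not change $v_h$, so we may align the labels optimally. Then $\|P_{\psi_hS_h}-P_{\psi_h'S_h}\|\le2\bar\rho$. Regularity gives $|w_h|\lesssim\bar\rho+1_{\psi_h\ne\psi_h'}$. On $\mathcal G$, it follows that $\hat{\mathbb E}|w_h|^2\lesssim\bar\rho+\tau$.

The next step does not condition on $\mathcal G$. Reveal the states and observations of the batch in time order. Given everything up to time $h$, the vectors $w_h$ are known. The vectors $\zeta_h$ are then independent across trajectories and have mean zero, by the Markov property and the independence of the noise. Also $|\zeta_h|\le\sqrt2$. Repeated use of Hoeffding's lemma gives, for fixed $\beta>0$,
$$\mathbb E\exp\Big(\pm\beta m\sum_{h\in J}\hat{\mathbb E}\langle\zeta_h,w_h\rangle-\beta^2m\sum_{h\in J}\hat{\mathbb E}|w_h|^2\Big)\le1.$$
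By Markov's inequality, the left side of the lemma is at most $\beta\sum_{h\in J}\hat{\mathbb E}|w_h|^2+\tau/\beta$, outside an event of probability $2e^{-m\tau}$. Take $\beta=\sqrt{\tau/(|J|(\bar\rho+\tau))}$. ∎

**Lemma B.9.** Outside a further event of probability $\delta/4$, the true sequence is $L$-consistent.

*Proof.* Fix a level $\ell\ge1$ and a window $[a,b]$ with $b-a\le2^\ell$. Let $\mathcal R$ be the set of $(\ell-1)$-consistent segments on $[a,b]$ whose encoders are all regular. This set is independent of batch $\ell$, and it contains every rival against which $\phi^*$ must pass (5). Let $\psi$ be such a rival, with $R\le1$ as in (5).

*Step 1: forward and backward parts.* Let $F_h^{\leftarrow}(\psi_h)=\hat d(\psi_h,S_{h-1})-\hat d(\psi_h,S_h)$. Both $F_{h+1}^{\leftarrow}(\phi_{h+1}^*)$ and $F_h(\phi_h^*)$ equal $\hat d(S_h,S_{h+1})$. Hence
$$\Delta_{a,b}(\phi^*,\psi)=\sum_{h=a+1}^{b}\big[F_h^{\leftarrow}(\psi_h)-F_h^{\leftarrow}(\phi_h^*)\big]-\sum_{h=a}^{b-1}\big[F_h(\psi_h)-F_h(\phi_h^*)\big].\tag{9}$$
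We bound the second sum. The first is handled identically with time reversed, because the reversed path is also Markov and Lemma B.6 holds in both directions.

By Lemma B.7, up to sign and an error $\lesssim2^\ell\tau\le\theta_\ell/\Gamma$, the second sum equals
$$\Sigma=\sum_{h=a}^{b-1}\big[M_h(\psi_h)-M_h(\phi_h^*)\big].$$

*Step 2: approximations at each scale.* For $j=0,\dots,\ell-1$, cut $\{a,\dots,b-1\}$ into consecutive blocks of $2^j$ times, the last possibly shorter. These partitions are nested, and partition $j$ has at most $2^{\ell-j}$ blocks.

For each block, and each encoder that some member of $\mathcal R$ uses at the block's first time, fix one such member as a representative. These choices use only batches before $\ell$. Let $\psi^{(j)}$ agree, on each block of partition $j$, with the representative that starts that block with the same encoder as $\psi$. Then $\psi^{(0)}=\psi$. Set $\psi^{(\ell)}=\phi^*$.

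Lemma B.6, applied at level $j$ on each block, and (6) give
$$\rho(\psi_h^{(j)},\psi_h)\lesssim\theta_j\quad(j<\ell),\qquad\rho(\psi_h^{(\ell)},\psi_h)\lesssim R+\tau.\tag{10}$$

*Step 3: summing the scales.* As $\psi$ varies, the restriction of the pair $(\psi^{(j)},\psi^{(j+1)})$ to a block of partition $j$ takes at most $|\Phi|^2$ values. Conditionally on the earlier batches, apply Lemma B.8 to all of them. Over all levels, windows, blocks and both directions, there are at most $2L^2H^3|\Phi|^2$ applications. For large $c_0$, their total failure probability is at most $\delta/4$.

Write
$$\Sigma=\sum_{j=0}^{\ell-1}\Sigma_j,\qquad\Sigma_j=\sum_{h=a}^{b-1}\big[M_h(\psi_h^{(j)})-M_h(\psi_h^{(j+1)})\big].$$
For $j\le\ell-2$, Lemma B.8, (10) and the triangle inequality give
$$|\Sigma_j|\lesssim2^{\ell-j}\sqrt{2^j\tau\,\theta_{j+1}}\lesssim\Gamma L2^\ell\tau=\frac{\theta_\ell}{\Gamma L}.$$
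For $j=\ell-1$ there are at most two blocks, so
$$|\Sigma_{\ell-1}|\lesssim\sqrt{2^\ell\tau(R+\theta_\ell)}\le\frac{R+\theta_\ell}{\Gamma}.$$
There are at most $L$ scales. Returning to (9), we obtain
$$|\Delta_{a,b}(\phi^*,\psi)|\lesssim(R+\theta_\ell)/\Gamma.$$
The implied factor does not depend on $\Gamma$. For large $c_1$, the left side is therefore at most $(R+\theta_\ell)/2$, and (5) holds. Induction on $\ell$ completes the proof. ∎

*Proof of Theorem 3.2.* By Hoeffding's inequality, with probability at least $1-\delta/4$, the pooled state frequencies at time $h_0$ are at least $\gamma/4$ and the values of $c_{0,h_0}$ are at least $\gamma/2$ apart. Proposition 2.1(b) then gives $1/\sigma_{0\to h_0}\lesssim1$. By Theorem 3.1, $\rho(\phi^\circ,\phi^*_{h_0})\lesssim\tau$, except with probability $\delta/4$.

With probability at least $1-\delta$, these events, $\mathcal G$ and the conclusion of Lemma B.9 all hold. The true sequence is then a candidate in step 5. So the output $\phi$ satisfies, on batch $0$,
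$$\hat\rho(\phi_{h_0},\phi^*_{h_0})\le2\hat\rho(\phi^\circ,\phi^*_{h_0})\lesssim\tau.$$
On $\mathcal G$, this gives $\rho(\phi_{h_0},\phi^*_{h_0})\lesssim\tau$.

Both sequences are $L$-consistent, and $H-1\le2^L$. Lemma B.6 gives $\rho(\phi_h,\phi_h^*)\lesssim\theta_L$ for every $h$. Each state has probability at least $\gamma$, so the error in each state is also $\lesssim\theta_L$. This is at most $\epsilon$ because $\theta_L/\epsilon$ is small. ∎

### B.5 Proof of Theorem 3.3

In the construction, a few trajectories are scrambled for longer than the mixing time. When they reappear, their sign may have been reversed.

*Construction.* Let $M=\lfloor(H-1)/w\rfloor$ and $t_j=1+(j-1)w$ for $j\in[M]$. The exogenous state $(j,u)$ is constant in time. Its class $j$ is $0$ with probability $1-4\epsilon$, and otherwise uniform on $[M]$. Its tag $u$ is independent and uniform on $\mathbb F_2^r$.

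An instance is specified by $\Theta\in\{\pm1\}$ and $\vartheta_1,\dots,\vartheta_H\in\mathbb F_2^r$. The observation is $x_h=(j,u,s_h\omega_h)$, where
$$\omega_h=\begin{cases}1&\text{if }j=0\text{ or }h\le t_j,\\(-1)^{\langle\vartheta_h,u\rangle}&\text{if }j\ge1\text{ and }t_j<h<t_j+w,\\ \Theta&\text{if }j\ge1\text{ and }h\ge t_j+w.\end{cases}$$
The true encoder at time $h$ depends only on $(\Theta,\vartheta_h)$. Let $\Phi_h$ consist of these at most $2^{r+1}$ encoders. Draw the instance uniformly at random.

*The data say little about $\Theta$.* Each nonzero class contains at most $r/12$ trajectories in expectation. By the Chernoff bound, it contains more than $r/2$ with probability at most $(e/6)^{r/2}\le2^{-r/2}$. A set of at most $r/2$ uniform tags is linearly dependent with probability at most $2^{-r/2}$. So, except with probability $2H2^{-r/2}\le1/10$, every nonzero class has at most $r/2$ trajectories, with linearly independent tags.

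Condition on such exogenous states. Each $\vartheta_h$ is used by at most one class. The scrambled signs are therefore i.i.d. uniform, and independent of $\Theta$ and of the controllable paths.

What remains of a trajectory in class $j\ge1$ is $(s_{1:t_j},\,\Theta s_{t_j+w:H})$. Given its first part, the first sign of its second part has mean $\Theta2^{-w}s_{t_j}$, and the later transitions do not depend on $\Theta$. Its two possible laws are thus at total variation distance $2^{-w}$. There are at most $Hr$ such trajectories. The laws of the whole dataset under $\Theta=\pm1$ are therefore at distance at most $1/10+Hr2^{-w}\le1/5$.

*An accurate encoder determines $\Theta$.* At time $H$, the emission law depends only on $\Theta$. When $s_H$ is uniform, $x_H$ has the same law for both values of $\Theta$. Under this law, the two true encoders are at distance $\min(4\epsilon,1-4\epsilon)=4\epsilon$, up to relabelling. No encoder is $\epsilon$-accurate for both.

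A learner therefore succeeds with average probability at most $(1+1/5)/2=3/5$, and fails with probability at least $2/5$ on some instance. ∎
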